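# Minimax Reconstruction of a Positive-Semidefinite Matrix from a Nyström Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-semidefinite (psd) matrix that arrives as a stream is often stored as a sketch $A\Omega$ with $k$ columns and recovered by the Nyström formula. In the Schatten 1-norm, the worst-case error of this formula exceeds the best rank-$r$ error by the fraction $r/(k-r-1)$. We ask how well an arbitrary reconstruction rule can do. For outputs of rank $r$, the optimal fraction is asymptotic to $\frac{\sqrt5-1}{2}\cdot\frac rk$, so the Nyström method loses exactly the golden ratio. An optimal rule keeps the Nyström eigenspace and changes one $r\times r$ matrix. For outputs of rank $q\in[r,k]$, the optimal fraction has order $r^2/(qk)$. Hence $\Theta(r/\sqrt\varepsilon)$ columns are necessary and sufficient for relative error $\varepsilon$ when the output rank is free, whereas the Nyström formula needs $\Theta(r/\varepsilon)$.

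## 1 Motivation

Suppose that a large psd matrix $A$ is built from linear updates, and that we can only store $Y=A\Omega$ for a random $n\times k$ matrix $\Omega$. Tropp, Yurtsever, Udell, and Cevher [15] recover $A$ by truncating its Nyström approximation, and they bound the error with an explicit constant. Epperly and Webber [6] show that no choice of $\Omega$ improves this constant.

Both results take the reconstruction formula as given. *Is the Nyström formula the best use of the Nyström sketch?* The question has two versions.

**Prescribed Rank.** In streaming PCA and low-rank semidefinite programming, the answer must have rank $r$. The scaling $k\asymp r/\varepsilon$ is optimal here [15, Sec. 4], so the issue is the leading constant in the storage cost.

**Prescribed Storage.** When the approximation is just a compressed substitute for $A$, an output of rank $k$ takes no more space than the sketch. The extra rank does not improve the worst case of the Nyström formula, but it might help another rule.

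We show that the answer is negative in both cases, and we determine what can be achieved.

### 1.1 Notation and Background

All matrices are real, and ${}^*$ is the transpose. We write $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|$ for the Schatten 1-norm, the Frobenius norm, and the spectral norm. A psd matrix $A$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a best rank-$r$ approximation $[\![A]\!]_r$, whose error is
$$\tau_r(A)=\|A-[\![A]\!]_r\|_1=\sum\nolimits_{j>r}\lambda_j .$$
For a square matrix $M$, the symbol $M_+$ denotes the positive part of $(M+M^*)/2$. A Gaussian matrix has independent standard normal entries. The golden ratio $\varphi=(1+\sqrt5)/2$ satisfies $\varphi^{-1}+\varphi^{-2}=1$.

## 2 Sketching and Minimax PSD Approximation

**The Model.** A *method* draws $\Omega\in\mathbb R^{n\times k}$ from any distribution that does not depend on $A$. It then maps $(\Omega,A\Omega)$ to a matrix $B$ of rank at most $q$. The map may be randomized, its cost is unrestricted, and $B$ need not be symmetric. Let $\mathcal E(r,q,k)$ be the infimum of those $\varepsilon$ for which some method satisfies
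$$\mathbb E\|A-B\|_1\le(1+\varepsilon)\,\tau_r(A)\quad\text{for all $n$ and all psd }A\in\mathbb R^{n\times n}.\tag{2.1}$$

**The Nyström Approximation: Prior Art.** The Nyström approximation is
$$\hat A=Y(\Omega^*Y)^\dagger Y^*,\qquad Y=A\Omega .$$
It obeys $0\preceq\hat A\preceq A$. For Gaussian $\Omega$ and $k\ge r+2$, the truncation $[\![\hat A]\!]_r$ satisfies (2.1) with
$$\varepsilon=\frac r{k-r-1}\tag{2.2}$$
by [15, Thm. 4.1]. No smaller value is valid, even for the untruncated $\hat A$ and for any other test matrix [6, Thm. 3.6(b)]. We know of no earlier method that improves on (2.2) in this model.

**Fixed-Rank Approximation: Proposal.** Write $[\![\hat A]\!]_r=U\Theta U^*$, where $U$ has $r$ orthonormal columns. The core $\Theta$ underestimates $U^*AU$. We remove a specific part of this bias:
$$B^\circ=U\big(\varphi^{-2}\,\Theta+\varphi^{-1}\,U^*AU\big)U^*.\tag{2.3}$$
The matrix $U^*AU$ is not observed, but a vanishing fraction of the sketch estimates it well enough.

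**Summary of Contributions.**

1. A one-pass version of (2.3) has relative error $(\varphi^{-1}+o(1))\,r/k$ as $k/r\to\infty$, uniformly over psd inputs (Theorem 4.1).
2. A second one-pass method has output rank $q$ and relative error $O(r^2/(qk))$ (Theorem 4.2).
3. A nonasymptotic lower bound for all methods matches the constant in the first result and the order in the second (Theorem 4.3).

**Related Work.** The closest work is [6], which optimizes the test matrix for fixed reconstruction formulas. Like [6] and Witten and Candès [18], we obtain hard instances from two-level spectra. Their worst case has a tail whose length tends to infinity. Against arbitrary rules, we must tune the length to the sketch size.

Keeping eigenvectors and adjusting eigenvalues is a classical idea in statistics. Donoho, Gavish, and Johnstone [5] find optimal adjustments for spiked covariance models by reduction to $2\times2$ blocks, and similar blocks appear below. Our guarantee allows any spectrum. Its proof uses standard ideas about edges and outliers of random matrices [2, 10, 14].

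Compressions of $A$ serve as core matrices in the two-pass methods of [8, 17]. Estimating a core from additional samples is also standard [4, 16]; see [3] for a recent Nyström variant. Nakatsukasa and Tang [12] compare Nyström eigenvalues with those of other extraction rules. Adaptive queries give better rates [1], but they require several passes.

## 3 Implementation

Both algorithms use one Gaussian sketch $A\Omega$, so the update rule of [15] applies unchanged.

**Algorithm 1 (Rank $r$).**

1. Set $\ell=\lceil\sqrt{rk}\,\rceil$. Split $\Omega=[\Omega_1\ \Psi]$, where $\Psi$ has $\ell$ columns.
2. From $A\Omega_1$, compute the truncated Nyström approximation $U\Theta U^*$ of rank $r$.
3. Form the estimate $F=U^*(A\Psi)(U^*\Psi)^\dagger$.
4. Return $B=U(\varphi^{-2}\Theta+\varphi^{-1}F)_+U^*$.

**Algorithm 2 (Rank $q$).**

1. Set $\varrho=\lfloor k/6\rfloor$ and $p=\min\{q,\lfloor\varrho/16\rfloor\}$. If $p<2r$, return $[\![\hat A]\!]_r$.
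2. Take disjoint blocks $\Omega_1,\Omega_2$ of $\Omega$ with $2\varrho$ and $4\varrho$ columns. Let $Q$ be an orthonormal basis for $\operatorname{range}(A\Omega_1)$.
3. Form $\tilde A=\big(Q(\Omega_2^*Q)^\dagger(A\Omega_2)^*\big)_+$. Let $P$ project onto $r$ leading eigenvectors of $\tilde A$, and put $P^\perp=I-P$.
4. Let $\hat A_0$ be the Nyström approximation from the first $p$ columns $\Omega_0$ of $\Omega$.
5. Return $B=P\tilde AP+[\![P^\perp\hat A_0P^\perp]\!]_{p-r}$.

The matrix $\tilde A$ is the positive part of a generalized Nyström approximation [4, 11, 16].

**Computational Costs.** In factored form, each reconstruction takes $O(k^2n)$ operations and $O(kn)$ storage. Both outputs are psd.

## 4 Theoretical Results

**Fixed Rank.** The first result improves the leading constant in (2.2).

**Theorem 4.1 (Rank $r$: Upper Bound).** *For each $\delta>0$, there is a number $K_\delta$ with the following property. If $k\ge K_\delta r$, then for every psd matrix $A$ the output of Algorithm 1 satisfies*
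$$\mathbb E\|A-B\|_1\le\Big(1+\big(\varphi^{-1}+\delta\big)\frac rk\Big)\tau_r(A).$$

The threshold $K_\delta$ does not depend on $n$, $r$, or $A$.

**The Role of the Output Rank.** A larger output improves the order of the error.

**Theorem 4.2 (Rank $q$: Upper Bound).** *Assume $1\le r\le q\le k$ and $k\ge2r+2$. For every psd matrix $A$, the output of Algorithm 2 satisfies*
$$\mathbb E\|A-B\|_1\le\Big(1+\frac{Cr^2}{qk}\Big)\tau_r(A),$$
*where $C$ is an absolute constant.*

**Optimality.** One lower bound covers both results.

**Theorem 4.3 (Lower Bound).** *For all $1\le r\le q\le k$,*
$$\mathcal E(r,q,k)\ge\frac{\sqrt{q^2+4r^2}-q}{2k}\ge\frac{r^2}{\varphi\,qk}.$$
*The bound for $q=k$ also holds when the output rank is unrestricted.*

The proofs appear in Appendix A. Together, the theorems give
$$\lim_{k/r\to\infty}\frac kr\,\mathcal E(r,r,k)=\frac{\sqrt5-1}2
\qquad\text{and}\qquad
\mathcal E(r,q,k)\asymp\frac{r^2}{qk}\quad(k\ge2r+2).$$
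As $\varepsilon\to0$, a rank-$r$ output therefore needs exactly $(\varphi^{-1}+o(1))\,r/\varepsilon$ columns. This is 38% fewer than the Nyström method needs. An output of unrestricted rank needs $\Theta(r/\sqrt\varepsilon)$ columns.

## 5 Performance on a Model Problem

**A Two-Level Spectrum.** The following informal calculation explains the constant. It is not used in the proofs.

Take $r=1$ and $A=I_N+\lambda vv^*$ with $\lambda\to\infty$. Let $t$ be the tangent of the angle between $v$ and $\operatorname{range}(\Omega)$, so that $\tau_1(A)\approx k(1+t^2)$. Let $u$ be the leading Nyström eigenvector. On the plane spanned by $u$ and $v$, the residual $A-buu^*$ approaches
$$\begin{bmatrix}x&t\\t&1\end{bmatrix},\qquad x=u^*Au-b .$$
The excess error is the Schatten 1-norm of this block, minus one.

| Choice of $b$ | $x$ | Excess | $\sup_t\ \text{Excess}/(1+t^2)$ |
|---|---|---|---|
| Nyström eigenvalue | $t^2$ | $t^2$ | $1$ |
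| Rayleigh quotient | $0$ | $\sqrt{1+4t^2}-1$ | $2/3$ |
| Rule (2.3) | $t^2/\varphi^2$ | at most $(t^2+2t)/\varphi^2$ | $1/\varphi$ |

Every choice of $b$ has excess at least $2t-1$, and $(2t-1)/(1+t^2)$ equals $1/\varphi$ at $t=\varphi$.

**Conclusions.** The Nyström formula loses the factor $\varphi$ at fixed rank, and a factor of order $k/r$ when the rank is free.

The results have some limits. Theorem 4.1 is proved by compactness, so it gives no explicit $K_\delta$, and we report no experiments. The constant in Theorem 4.2 is not optimized, and we do not know whether Theorem 4.3 has the sharp constant for $q>r$. We treat only real matrices, and the lower bound concerns sketches of the form $A\Omega$.

## A Details of the Theoretical Analysis

### A.1 Gaussian Tools

Let $\Omega\in\mathbb R^{n\times k}$ and $\omega\in\mathbb R^n$ be Gaussian, and let $T,M$ be fixed matrices. Let $\mathcal K$ be a nonempty closed set, and let $\mathcal T$ be a nonempty closed set of unit vectors. Then
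$$\mathbb E\min_{\|c\|=1}\operatorname{dist}(T\Omega c,\mathcal K)\ge\mathbb E\operatorname{dist}(T\omega,\mathcal K)-\|T\|\sqrt k,\tag{A.1}$$
$$\mathbb E\min_{y\in\mathcal T}\|\Omega^*y\|\ge\sqrt{k-1}-\mathbb E\max_{y\in\mathcal T}\omega^*y,\tag{A.2}$$
$$\mathbb E\|T\Omega M\|\le\|T\|\,\|M\|_F+\|T\|_F\|M\|,\tag{A.3}$$
$$\mathbb E\|\Omega^*T\Omega-(\operatorname{tr}T)I\|\le C\big(\sqrt k\,\|T\|_F+k\|T\|\big)\quad\text{for symmetric }T.\tag{A.4}$$

The first two bounds are instances of Gordon's min–max comparison theorem [7]. For (A.1), compare the processes
$$y^*(T\Omega c-x)+\|T\|h_0\qquad\text{and}\qquad y^*(T\omega-x)+\|T\|h^*c,$$
where $h_0$ and $h$ are independent Gaussians. The minimum is over $(c,x)$ and the maximum is over unit $y$. The covariances differ by $(\|T\|^2-y^*TT^*y')(1-c^*c')$, which is nonnegative and vanishes when $c=c'$.

The bound (A.3) is [8, Prop. 10.1]. The bound (A.4) follows from the Hanson–Wright inequality [13] and a net. We also use that a 1-Lipschitz function of a Gaussian matrix has variance at most one and subgaussian tails.

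### A.2 Analysis of the Nyström Eigenpairs

Let $\Omega$ be Gaussian with $k$ columns, and put $S=A-\hat A$. Then $0\preceq S\preceq A$ and $S\Omega=0$, and
$$v^*Sv=\min_c\|A^{1/2}(v-\Omega c)\|^2.\tag{A.5}$$
Let $(\theta_i,u_i)$ be orthonormal eigenpairs of $\hat A$, in decreasing order. Define
$$\Delta_i=\lambda_i-\theta_i,\qquad m_i=u_i^*Su_i,\qquad z_i=\|Su_i-m_iu_i\|,$$
$$X_i=\Delta_i-\varphi^{-1}m_i+2\varphi^{-2}z_i .$$
The next estimate is the main step toward Theorem 4.1.

**Theorem A.1 (Cost of One Eigenpair).** *As $r/k\to0$, uniformly over psd matrices $A$ and indices $i\le r$,*
$$\mathbb EX_i\le(\varphi^{-1}+o(1))\,\tau_r(A)/k\qquad\text{and}\qquad\mathbb E\|S\|\le(1+o(1))\,\tau_r(A)/k .$$

The proof occupies Sections A.3–A.6.

### A.3 Proof of Theorem A.1: Reductions

If $\operatorname{rank}A\le k$, then $S=0$ almost surely. Otherwise, restrict to the range of $A$, rotate, and rescale. We may thus assume that $A$ is diagonal and positive definite, with $\tau_r(A)=k$.

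Take any sequence of instances $(A,r,k,i)$ with $r/k\to0$. It is enough to prove the bounds along a subsequence.

**Proposition A.2 (Size of the Residual).** *If $\tau_r(A)\le k$ and $r/k\to0$, then $\mathbb E(\operatorname{tr}S)^2=O(k^2)$ and $\mathbb E\max\{\|S\|-1,0\}\to0$.*

*Proof.* Let $G$ hold the first $r$ rows of $\Omega$, let $H$ hold the other rows, and let $D$ be the corresponding trailing block of $A$. The deterministic bound [8, Thm. 9.1], applied to $A^{1/2}$, reads
$$\operatorname{tr}S\le\operatorname{tr}D+\|D^{1/2}HG^\dagger\|_F^2 .$$
The last term has second moment at most $3k^2\,\mathbb E\|G^\dagger\|_F^4$. This is $O(k^2)$, because $\|G^\dagger\|_F^2$ is a sum of $r$ inverse $\chi^2_{k-r+1}$ variables.

Fix $b>1$. If $\|S\|\ge b$, a leading unit eigenvector $y$ of $S$ satisfies $\Omega^*y=0$ and $b\,yy^*\preceq A$. It therefore lies in
$$\mathcal T=\{y:\|y\|=1,\ y^*A^{-1}y\le1/b\}.$$
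Cauchy–Schwarz on the two blocks gives $\mathbb E\max_{\mathcal T}\omega^*y\le\sqrt r+\sqrt{k/b}$. By (A.2) and concentration, $\mathbb P\{\|S\|\ge b\}$ is exponentially small in $k$. Since $\|S\|\le\operatorname{tr}S$, the second-moment bound finishes the proof. ∎

This proves the second claim of Theorem A.1. We now drop the index from $X,\Delta,m,z,u$.

The numbers $\Delta,m,z$ lie in $[0,\|S\|]$, so $X$ is uniformly integrable. It remains to show that $X\le\varphi^{-1}+o(1)$ in probability along a subsequence. Set $e=\Delta-m$. Then
$$X=e+\varphi^{-2}(m+2z)\qquad\text{and}\qquad m^2+z^2=\|Su\|^2\le\|S\|\,m .$$
Maximizing a linear function over a disc gives
$$\max\{m+2z:\ m^2+z^2\le m\}=\varphi.\tag{A.6}$$
Consequently,
$$X\le e+\|S\|/\varphi.\tag{A.7}$$

Pass to a subsequence on which $\lambda_i\to\lambda\in[0,\infty]$. If $\lambda=0$, then $e\le\lambda_i\to0$, and (A.7) suffices. Two cases remain.

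### A.4 Proof of Theorem A.1: The Case $\lambda=\infty$

All limits in this section are in probability. The set $J=\{j:\lambda_j\ge\lambda_i/2\}$ has cardinality $d\le r+2k/\lambda_i=o(k)$. Split $A=\Lambda\oplus D$ according to $J$, and split the rows of $\Omega$ into $G$ and $H$ in the same way. Define the $d\times d$ psd matrix $K$ by
$$b^*Kb=\min\{\|D^{1/2}Hc\|^2:Gc=b\}.$$
By (A.5), the principal block of $S$ on $J$ is
$$S_{JJ}=K-K(\Lambda+K)^{-1}K .$$

Condition on $G$, and decompose $c$ along $\ker G$ and its orthogonal complement. A second use of (A.5) gives
$$K=(GG^*)^{-1/2}H_1^*S'H_1(GG^*)^{-1/2}.$$
Here $S'$ is the Nyström residual of $D$ for a Gaussian sketch with $k-d$ columns, and $H_1$ is an independent Gaussian matrix with $d$ columns.

Proposition A.2 shows that $\|S'\|$ and $\kappa=k^{-1}\operatorname{tr}S'$ are bounded in probability. Applying (A.4) to $GG^*$ and to $H_1^*S'H_1$ yields $\|K-\kappa I\|\to0$. Since $\|\Lambda^{-1}\|\to0$, we also have $\|S_{JJ}-\kappa I\|\to0$.

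Interlacing and Weyl's inequality give $\Delta\le\|S_{JJ}\|=\kappa+o(1)$. Moreover, $\|(A-\theta_iI)u\|=\|Su\|$ is bounded while $\theta_i-\lambda_i/2\to\infty$. So the part of $u$ outside $J$ tends to zero, and $m=\kappa+o(1)$. Thus $e\le o(1)$, and (A.7) completes this case.

### A.5 Weighted Wishart Matrices

Now assume $0<\lambda<\infty$. Here $e$ can remain positive, and we need more information about the eigenvector.

Along a subsequence, the measures $k^{-1}\sum_{j>i}\lambda_j\delta_{\lambda_j}$ converge weakly to a measure $\nu$ on $[0,\lambda]$. It is a probability measure because $\tau_r(A)=k$ and $r\lambda_i=o(k)$.

Let $\omega_j^*$ be the rows of $\Omega$, and let $G$ now hold the first $i$ rows. For $g\in C[0,\lambda+1]$, define
$$W[g]=\frac1k\sum_{j>i}\lambda_jg(\lambda_j)\,\omega_j\omega_j^*,\qquad
\zeta_g(s)=-\frac1s+\int\frac{g(t)}{1+s\,t\,g(t)}\,d\nu(t).$$
The domain of $\zeta_g$ is the interval $(0,s_0)$ of those $s>0$ for which $1+stg(t)>0$ on $[0,\lambda]$. The function
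$$s^2\zeta_g'(s)=1-\int\frac{tg^2}{(s^{-1}+tg)^2}\,d\nu$$
is nonincreasing and tends to $1$ as $s\downarrow0$. Let $(0,s_1)$ be the interval on which it is positive.

**Proposition A.3 (Edge and Resolvent).** *The following statements hold in probability.*

*(a) For $s<s_0$, we have $W[g]-(sk)^{-1}G^*G\succeq(\zeta_g(s)-o(1))I$.*

*(b) For $s<s_1$, we have $\|k^{-1}G(W[g]-\zeta_g(s)I)^{-1}G^*-sI\|\to0$.*

*(c) The spectral distribution of $W[g]$ has a deterministic limit $\mu$. If $s_1<s_0$, then $\zeta_g(s_1)\in\operatorname{supp}\mu$.*

These statements are of classical type [2, 10, 14]. We include a proof because $n/k$ and $i$ may be unbounded.

*Proof.* (a) Fix $\eta>0$. Put $f_j=\lambda_jg(\lambda_j)$ for $j>i$, and put $f_j=\eta-1/s$ for $j\le i$. Let
$$\mathcal K=\Big\{x:\sum\nolimits_jf_jx_j^2\le k(\zeta_g(s)-\eta)\Big\}.$$
When $1+sf>0$, all real $x,y$ satisfy
$$fx^2+\frac{(x-y)^2}s\ge\frac{fy^2}{1+sf}.$$
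Sum over the coordinates and use $i=o(k)$ to obtain
$$\mathbb E\operatorname{dist}(\omega,\mathcal K)^2\ge k(1+s\eta-o(1)).$$
By the variance bound, (A.1), and concentration, with probability tending to one no unit vector $c$ has $\Omega c\in\mathcal K$. Since $\|G\|^2/k\to1$ and $\eta$ is arbitrary, (a) follows.

(b), (c) By (A.3) and concentration, there is a constant $L$ such that $\|W[|g|]\|\le L$ with probability tending to one. Enlarge $L$ so that $|f_j|\le L$ for $j>i$, and work on this event. Fix $w\le-8L$ with $2/|w|<s_1$.

Let $R=(W[g]-wI)^{-1}$, and let $R_j$ be the same resolvent with the $j$th summand deleted. These matrices have spectra in $[1/(2|w|),\,2/|w|]$. Put $\hat s=k^{-1}\operatorname{tr}R$ and $b_j=k^{-1}\omega_j^*R_j\omega_j$. Both $|f_j|b_j$ and $|f_j|\hat s$ are at most $1/4$. The Sherman–Morrison formula gives
$$1+w\hat s=\frac1k\sum_{j>i}\frac{f_jb_j}{1+f_jb_j}.$$

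The vector $\omega_j$ is independent of $R_j$, and $|\operatorname{tr}R-\operatorname{tr}R_j|=O(1)$. So the expectation of $|b_j-\hat s|$ over our event is $O(k^{-1/2})$, uniformly in $j$. Since $\sum_{j>i}|f_j|=O(k)$, we may replace each $b_j$ by $\hat s$ at a total cost $o(1)$. This gives $\zeta_g(\hat s)\to w$, and hence $\hat s\to\zeta_g^{-1}(w)$.

The Stieltjes transforms thus converge on a half-line, and the spectra are bounded. The spectral distributions therefore converge to a law $\mu$, and for small $s$,
$$\int\frac{d\mu(x)}{x-\zeta_g(s)}=s.\tag{A.8}$$
By (a), $\mu$ is supported in $[\sup\zeta_g,\infty)$. Both sides of (A.8) are then analytic on $(0,s_1)$, so the identity holds on that whole interval.

For $s<s_1$, part (a) at a slightly larger $s$ bounds the resolvent in (b). Its normalized trace tends to $s$ by (A.8). Since $G$ is independent of $W[g]$, the bound (A.4) proves (b).

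Finally, if $s_1<s_0$, then $\zeta_g'(s_1)=0$. Differentiating (A.8) shows that $\int(x-\zeta_g(s))^{-2}d\mu\to\infty$ as $s\uparrow s_1$. This proves (c). ∎

### A.6 Proof of Theorem A.1: The Case $0<\lambda<\infty$

Choose a subsequence along which Proposition A.3 holds almost surely for a countable dense set of pairs $(g,s)$. We may also arrange that, almost surely, $\|W[1]\|$ is bounded, $\|G\|^2/k\to1$, and $\limsup\|S\|\le1$.

The conditions $s<s_0$ and $s<s_1$ are open in $(g,s)$, and
$$\|W[g]-W[\tilde g]\|\le\|g-\tilde g\|_\infty\|W[1]\|.$$
Hence the proposition holds for all pairs at once. It also remains true when $W[g]$ is replaced by $W[g_k]$ with $g_k\to g$ uniformly.

Fix such a sample point. The rest of the argument is deterministic. Take any further subsequence on which $\theta_i,m,z$ converge. From now on, $\theta,\Delta,m,z,e,X$ denote the limits. We must show that $X\le\varphi^{-1}$. By (A.7), we may assume $e>0$, and hence $\Delta=\lambda-\theta>0$.

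Put $g(t)=\theta-t$ and $g_k(t)=\theta_i-t$, and abbreviate $\zeta=\zeta_g$ and $W=W[g_k]$. For this $g$, we have $s_0=1/(\lambda\Delta)$. Define
$$\Gamma=\operatorname{diag}\big(\lambda_j(\lambda_j-\theta_i)\big)_{j\le i}\succeq(\lambda\Delta-o(1))I,$$
$$M=k^{-1}\Omega^*A(\theta_iI-A)\Omega=W-k^{-1}G^*\Gamma G .$$
The numbers $\theta_1,\dots,\theta_k$ are the eigenvalues of the pencil $(\Omega^*A^2\Omega,\ \Omega^*A\Omega)$. So $M$ has fewer than $i$ negative eigenvalues.

Write $u=Ax$ with $x=\Omega c$. From $\Omega^*Su=0$ we get $Mc=0$. In particular, $x^*Ax=1/\theta_i$.

**Step 1: The function $\zeta$ reaches zero.** Suppose that $\sup\zeta<0$. If $s_1<s_0$, then (c) gives $W$ a positive proportion of negative eigenvalues. This is impossible because $M\preceq W$ and $i=o(k)$.

If $s_1=s_0$, choose $s<s_0$ with $\zeta(s)+1/s-1/s_0<0$, and let $R=(W-\zeta(s)I)^{-1}$. For a unit vector $a\in\mathbb R^i$, put $c'=k^{-1}RG^*a$. By (b), uniformly in $a$,
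$$Gc'=sa+o(1),\qquad k\,c'^*(W-\zeta(s)I)c'=s+o(1).$$
The first relation and $\|G\|^2/k\to1$ give $k\|c'\|^2\ge s^2-o(1)$. Therefore
$$k\,c'^*Mc'\le s^2\big(1/s+\zeta(s)-1/s_0\big)+o(1)<0 .$$
So $M$ has $i$ negative eigenvalues, again a contradiction.

Thus $\sup\zeta\ge0$, and there is $\bar s\le s_1$ such that $\zeta(s)\uparrow0$ as $s\uparrow\bar s$. Set
$$\gamma=1/\bar s\ge\lambda\Delta,\qquad\xi(t)=tg(t)+\gamma .$$
On $[0,\lambda]$, the function $\xi$ is nonnegative and can vanish only at $\lambda$. Bounded convergence on $[0,\theta]$ and monotone convergence on $(\theta,\lambda]$ give
$$\int\frac g\xi\,d\nu=1\qquad\text{and}\qquad\int\frac{d\nu}\xi<\infty.\tag{A.9}$$

**Step 2: The coefficient vector is bounded.** The identity (A.9) forces $\theta>0$. Since $g/\xi<1/t$, it also forces $\int t^{-1}d\nu>1$, where the integral may be infinite. Hence $\zeta_1(s)>0$ for large $s$. By (a), the smallest eigenvalue of $W[1]$ stays away from zero. Because $k\,c^*W[1]c\le x^*Ax=1/\theta_i$, we conclude that $k\|c\|^2=O(1)$.

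**Step 3: The first $i$ coordinates.** Put $a=Gc$. The vector $\Gamma a$ consists of the first $i$ entries of $Su$, so it is bounded. For $s<\bar s$ and $R=(W-\zeta(s)I)^{-1}$, the equation $Mc=0$ gives
$$a=k^{-1}GRG^*\,\Gamma a-\zeta(s)\,GRc .$$
By (a) and Step 1, $W\succeq-o(1)I$, so $\|R\|\le(1+o(1))/|\zeta(s)|$. Also,
$$\|GRc\|^2\le\|GRG^*\|\,\|R\|\,\|c\|^2 .$$
Using (b) and Step 2, we obtain $\limsup\|a-s\Gamma a\|=O(|\zeta(s)|^{1/2})$. Let $s\uparrow\bar s$ to conclude that
$$\|(\gamma I-\Gamma)a\|\to0,\qquad k\,c^*Wc=a^*\Gamma a=\gamma\|a\|^2+o(1).\tag{A.10}$$

**Step 4: The remaining coordinates.** We perturb $g$ in the direction $h=\xi(g-\xi)$. For small $\eta>0$ and all $s<\bar s$,
$$s^{-1}+t(g+\eta h)>\xi/2\quad\text{on }[0,\lambda].$$
So (a) applies to $g+\eta h$. Test that inequality on $c$, and use (A.10) together with $1/s>\gamma$. The result is
$$\eta\,k\,c^*W[h]c\ge k\|c\|^2\,\zeta_{g+\eta h}(s)-o(1).$$
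By (A.9) and dominated convergence,
$$\lim_{s\uparrow\bar s}\zeta_{g+\eta h}(s)
=\gamma\int\Big(\frac{g+\eta h}{\xi+\eta th}-\frac g\xi\Big)d\nu
=\eta\gamma^2\int\frac{g/\xi-1}{1+\eta t(g-\xi)}\,d\nu .$$
The last expression is $O(\eta^2)$ because $\int(g/\xi-1)\,d\nu=0$. Divide by $\eta$ and let $\eta\downarrow0$. We reach
$$\liminf\sum_{j>i}\lambda_j\,\xi(\lambda_j)\big(g(\lambda_j)-\xi(\lambda_j)\big)\,x_j^2\ge0.\tag{A.11}$$

**Step 5: A moment inequality.** Put $\xi_k=tg_k+\gamma$, and define $\langle f_1,f_2\rangle=x^*Af_1(A)f_2(A)x$. From $c^*Mc=0$ and $g_k(A)u=-Su$, we find
$$\langle1,g_k\rangle=0,\qquad\langle1,1\rangle\to\frac1\theta,\qquad\langle g_k,g_k\rangle\to m,$$
$$\langle\xi_k,1\rangle\to\frac\gamma\theta-m,\qquad\langle\xi_k,g_k\rangle\to m^2+z^2 .$$

Let $\psi=\alpha+bg_k$ for fixed reals $\alpha,b$. In (A.11), replace $g,\xi$ by $g_k,\xi_k$, and use $-\xi_k^2\le\psi^2-2\xi_k\psi$. Then extend the sum to $j\le i$. The added terms that contain $\psi^2$ are nonnegative. The other added terms have a sum of modulus at most
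$$\|(\gamma I-\Gamma)a\|\cdot\|(g_k-2\psi)(A)u\|\to0 .$$
Therefore
$$\liminf\big(\langle\xi_k,g_k-2\psi\rangle+\langle\psi,\psi\rangle\big)\ge0 .$$
With $\alpha=\gamma-\theta m$, this inequality reads
$$\theta(\gamma/\theta-m)^2\le(1-2b)(m^2+z^2)+b^2m .$$

Since $\gamma\ge\lambda\Delta$, we have $\gamma/\theta-m\ge e+\Delta^2/\theta$. So the left side is at least $4e\Delta^2>0$. The choice $b=0$ and the bound $m^2+z^2\le m$ show that $m>0$. Now take $b=\rho:=(m^2+z^2)/m$ to obtain
$$m\rho(1-\rho)\ge4e\Delta^2\ge4em(m+2e).\tag{A.12}$$

**Step 6: Conclusion.** Let $(e',m',z')=(e,m,z)/\rho$. Then $m'^2+z'^2=m'$, and (A.12) says that
$$1/\rho\ge1+4e'm'+8e'^2 .$$
To prove $\varphi X\le1$, it therefore suffices to check that
$$\varphi e'+(m'+2z')/\varphi\le1+4e'm'+8e'^2 .$$
If $m'\ge\varphi/4$, this follows from (A.6). If $m'<\varphi/4$, then $z'\le1/2$ gives
$$(m'+2z')/\varphi<1/4+1/\varphi<0.87,\qquad\text{while}\qquad\varphi e'-8e'^2\le\varphi^2/32<0.09 .$$
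This completes the proof of Theorem A.1. ∎

### A.7 Theorem 4.1: The Rank-$r$ Bound

We first analyze the ideal rule (2.3). Let $P=UU^*$, $P^\perp=I-P$, and $E=A-[\![\hat A]\!]_r\succeq0$. Then
$$A-B^\circ=(\varphi^{-1}P+P^\perp)E(\varphi^{-1}P+P^\perp)+\varphi^{-2}(PEP^\perp+P^\perp EP).$$
The first term is psd, with trace $\operatorname{tr}E-\varphi^{-1}\operatorname{tr}(PE)$.

We have $\operatorname{tr}E=\tau_r(A)+\sum_{i\le r}\Delta_i$, and $Eu_i=Su_i$ for $i\le r$. Hence $\operatorname{tr}(PE)=\sum_im_i$. The matrix $Z=P^\perp EU=P^\perp AU$ has columns of length at most $z_i$, so $\|Z\|_1\le\sum_iz_i$. Therefore
$$\|A-B^\circ\|_1\le\tau_r(A)+\sum\nolimits_{i\le r}X_i.\tag{A.13}$$

Next, we account for the estimate of $U^*AU$. Its error is
$$F-U^*AU=Z^*\Psi(U^*\Psi)^\dagger .$$
Given $\Omega_1$, the matrices $Z^*\Psi$ and $U^*\Psi$ are independent. So row $i$ of the error has expected squared length at most $z_i^2\,r/(\ell-r-1)$.

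Symmetrization does not increase the error. Taking the positive part at most doubles it, because the positive part is a nearest psd matrix and the core of $B^\circ$ is psd. Thus
$$\mathbb E\|B-B^\circ\|_1\le2\sqrt{\frac r{\ell-r-1}}\;r\,\mathbb E\|S\|.\tag{A.14}$$
As $k/r\to\infty$, we have $\ell/r\to\infty$ and $\ell/k\to0$. Apply Theorem A.1 with $k-\ell$ columns to (A.13) and (A.14). ∎

### A.8 Theorem 4.2: The Rank-$q$ Bound

Write $\tau=\tau_r(A)$. If $p<2r$, then $q<192r$, and (2.2) proves the claim. So assume $p\ge2r$. Then $\varrho\ge32r$ and $p\ge q/192$.

**A deterministic bound.** Put $\eta=\|A-\tilde A\|$, and let $\theta_j$ now denote the eigenvalues of $\hat A_0$. Split $A-B$ into four blocks using $P$ and $P^\perp$. Three of them are blocks of $A-\tilde A$ with rank at most $r$, so each has Schatten 1-norm at most $r\eta$.

The fourth block, $P^\perp AP^\perp-[\![P^\perp\hat A_0P^\perp]\!]_{p-r}$, is psd. Weyl's inequality gives $\operatorname{tr}(P^\perp A)\le\tau+2r\eta$. By interlacing, the subtracted matrix has trace at least $\theta_{r+1}+\dots+\theta_p$. Hence
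$$\|A-B\|_1\le\tau+5r\eta-\tfrac12\,p\,\theta_p.\tag{A.15}$$

If $\operatorname{rank}A\le2\varrho$, then $\eta=0$ and we are done. Otherwise, choose $\sigma>0$ so that $A'=\min\{A,\sigma\}$, defined spectrally, satisfies $\|A'\|_F^2=\varrho\sigma^2$. Then
$$\lambda_{\varrho+1}\le\sigma,\qquad\sum\nolimits_{j>\varrho}\lambda_j^2\le\varrho\sigma^2,\qquad\varrho\sigma\le\operatorname{tr}A'\le\tau+r\sigma .$$
In particular, $\operatorname{tr}A'\le2\tau$. We show that the loss in (A.15) is at most linear in $\sigma$, while the gain is at least quadratic.

**The loss.** Let $E=(I-QQ^*)A$. With target rank $\varrho$ and oversampling $\varrho$, the bounds [8, Thms. 10.5, 10.6] give
$$\mathbb E\|E\|_F=O(\sqrt\varrho\,\sigma),\qquad\mathbb E\|E\|=O(\sigma).$$
Moreover,
$$A-Q(\Omega_2^*Q)^\dagger\Omega_2^*A=E-Q(\Omega_2^*Q)^\dagger\Omega_2^*E .$$
Given $Q$, the matrices $\Omega_2^*Q$ and $\Omega_2^*E$ are independent. By [8, Prop. 10.2], the pseudoinverse has expected Frobenius norm $O(1)$ and expected spectral norm $O(\varrho^{-1/2})$. Apply (A.3), and allow a factor two for the positive part. We get $\mathbb E\eta\le C_1\sigma$ for an absolute constant $C_1$.

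**The gain.** We have $A^2-A'^2\succeq\sigma(A-A')$ and $A'^2\preceq\sigma A'$. It follows that
$$\theta_p=\min_{x\in\operatorname{range}\Omega_0}\frac{x^*A^2x}{x^*Ax}
\ge\min_{x\in\operatorname{range}\Omega_0}\frac{x^*A'^2x}{x^*A'x}
\ge\frac{\sigma_{\min}(A'\Omega_0)^2}{\|A'^{1/2}\Omega_0\|^2}.$$
By (A.1), (A.3), the variance bound, and $p\le\varrho/16$,
$$\mathbb E\,\sigma_{\min}(A'\Omega_0)\ge\sigma\big(\sqrt{\varrho-1}-\sqrt p\big)\ge\tfrac12\sigma\sqrt\varrho,$$
$$\mathbb E\|A'^{1/2}\Omega_0\|^2\le\big(\sqrt{\operatorname{tr}A'}+\sqrt{p\sigma}\big)^2+\sigma\le2\operatorname{tr}A'\le4\tau .$$
Cauchy–Schwarz now gives $\mathbb E\theta_p\ge\varrho\sigma^2/(16\tau)$.

Insert both estimates into (A.15), and maximize over $\sigma$:
$$\mathbb E\|A-B\|_1-\tau\le5C_1r\sigma-\frac{p\varrho\sigma^2}{32\tau}\le\frac{200\,C_1^2r^2}{p\varrho}\,\tau .$$
Since $p\varrho$ is at least a constant multiple of $qk$, the theorem follows. ∎

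### A.9 Theorem 4.3: The Lower Bound

We first show that, in a large ambient space, a method gains nothing by leaving the range of the sketch.

**Proposition A.4 (Range Restriction).** *Let $A_0\in\mathbb R^{N\times N}$ be positive definite with $N>k$, and let $\mathcal L$ be a uniformly random $k$-dimensional subspace of $\mathbb R^N$. Let $\mathcal B$ be the set of matrices of rank at most $q$ whose row and column spaces lie in $A_0\mathcal L$. Every method that satisfies (2.1) has*
$$(1+\varepsilon)\,\tau_r(A_0)\ge\mathbb E\min_{B\in\mathcal B}\|A_0-B\|_1 .$$

*Proof.* Run the method on $A=OA_0O^*$, where $O\in\mathbb R^{n\times N}$ is a uniformly random isometry. Condition on $\Omega$ and on the internal randomness of the method. We may assume that $\Omega$ has full rank, since extra columns can be ignored. We may also assume $\|B\|_1\le2\|A_0\|_1$, since otherwise the zero matrix is a better output.

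The subspace $\mathcal L=\operatorname{range}(O^*\Omega)$ is uniform, and $\operatorname{range}(Y)=OA_0\mathcal L$. Let $P_Y$ and $P_\Omega$ project onto the ranges of $Y$ and $\Omega$. Put $P=OO^*$ and $P'=P-P_Y$. Compressing by $P$ gives
$$\|A-B\|_1\ge\|A-P_YBP_Y\|_1-\|P'B\|_1-\|BP'\|_1 .$$
The first term on the right is at least the minimum over $\mathcal B$. We show that the other two vanish in expectation as $n\to\infty$.

Let $\mathcal S=\operatorname{range}[\Omega\ Y]$ and $\delta=\|PP_\Omega\|$, so that $\mathbb E\delta^2\le Nk/n$. Write a unit vector in $\mathcal S$ as $v=x+y$, with $x\in\operatorname{range}\Omega$ and $y\in\operatorname{range}Y$. Then
$$\|P'v\|\le\delta\|x\|\qquad\text{and}\qquad1\ge\|(I-P)x\|\ge\sqrt{1-\delta^2}\,\|x\| .$$
Together with $\|P'v\|\le1$, these bounds give $\|P'v\|\le2\delta$.

Given $Y$, the law of $O$ is invariant under the orthogonal maps that fix $\mathcal S$ pointwise. So each unit vector $v\perp\mathcal S$ has $\mathbb E[\|P'v\|^2\mid Y]\le N/(n-2k)$.

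The singular vectors of $B$ are functions of $Y$. Applying the two estimates to their components yields
$$\mathbb E\|P'B\|_1\le2\|A_0\|_1\Big(2\sqrt{Nk/n}+\sqrt{N/(n-2k)}\Big)\to0 .$$
The same argument handles $BP'$. ∎

Matrices in $\mathcal B$ have rank at most $k$. So an unrestricted output reduces to the case $q=k$.

**The hard instance.** Let $\beta\ge\varphi$ solve $\beta-\beta^{-1}=q/r$. Set
$$\tau=k+\lfloor k\beta^2\rfloor,\qquad N=r+\tau,\qquad A_0=I_N+\lambda VV^*,$$
where $V$ has $r$ orthonormal columns. Then $\tau_r(A_0)=\tau$.

Let $t_1,\dots,t_r$ be the tangents of the principal angles between $\operatorname{range}V$ and $\mathcal L$. Almost surely, there are orthonormal vectors $v_1,\dots,v_r,w_1,\dots,w_r$, with the $v_i$ spanning $\operatorname{range}V$, such that
$$\mathcal L=\operatorname{span}\{v_i+t_iw_i\}\oplus\mathcal L_0,\qquad\mathcal L_0\perp\operatorname{span}\{v_i,w_i\}.$$
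Define unit vectors
$$u_i\propto(1+\lambda)v_i+t_iw_i,\qquad u_i'\propto t_iv_i-(1+\lambda)w_i .$$
Then $A_0\mathcal L=\operatorname{span}\{u_i\}\oplus\mathcal L_0$, and each $u_i'$ is orthogonal to $A_0\mathcal L$. As $\lambda\to\infty$, we have $u_i^*A_0u_i'\to t_i$.

**A dual certificate.** Fix $\mathcal L$. We claim that
$$\liminf_{\lambda\to\infty}\ \min_{B\in\mathcal B}\|A_0-B\|_1\ge\tau-q+2\sum\nolimits_it_i.\tag{A.16}$$
We need only consider those $B$ whose error is at most $\tau+2\sum_it_i$. Write $B$ in blocks with respect to $\operatorname{span}\{u_i\}\oplus\mathcal L_0$. Then $\|B_{11}^{-1}\|=O(1/\lambda)$, and $B_{12},B_{21}$ are bounded. So the Schur complement
$$B'=B_{22}-B_{21}B_{11}^{-1}B_{12}=B_{22}+O(1/\lambda)$$
is well defined, and its rank is at most $q-r$.

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{v_i,w_i\}+\operatorname{range}B'$. Its rank is at least $\tau-q$. The matrix
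$$M=\Pi+\sum\nolimits_i(u_iu_i'^*+u_i'u_i^*)$$
has spectral norm one, and
$$\operatorname{tr}(MA_0)\ge\tau-q+2\sum\nolimits_it_i-o(1),\qquad\operatorname{tr}(MB)=\operatorname{tr}(\Pi B_{22})=O(1/\lambda).$$
Norm duality proves (A.16).

**The principal angles.** By rotation invariance, $\prod_it_i^2$ has the law of $\det(G_2^*G_2)/\det(G_1^*G_1)$, where $G_1\in\mathbb R^{k\times r}$ and $G_2\in\mathbb R^{(N-k)\times r}$ are Gaussian. Each determinant is distributed as a product of $r$ chi-square variables. The degrees of freedom are at least $\tau-k+1$ in the numerator and at most $k$ in the denominator.

The standard digamma bounds give
$$\log(d-1)\le\mathbb E\log\chi_d^2\le\log d-1/d .$$
By the arithmetic–geometric mean inequality and Jensen's inequality,
$$\mathbb E\sum\nolimits_it_i\ge r\sqrt{\exp(1/k)\,\frac{\tau-k}k}\ge r\sqrt{(1+1/k)(\beta^2-1/k)}\ge r\beta .$$
The last step uses $\beta^2\ge2$.

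Combine this estimate with Proposition A.4, the bound (A.16), and Fatou's lemma:
$$\mathcal E(r,q,k)\ge\frac{2r\beta-q}\tau\ge\frac{r(\beta+\beta^{-1})}{k(1+\beta^2)}=\frac r{\beta k}=\frac{\sqrt{q^2+4r^2}-q}{2k}.$$
Finally, $\beta\le\varphi q/r$ gives the second inequality in Theorem 4.3. ∎

## References

[1] A. Bakshi, K. L. Clarkson, and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[2] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.

[3] Y. Chen, Y. Nakatsukasa, A. Narendran, and T. Park. Nyström method for symmetric indefinite matrices. arXiv:2608.20531, 2026.

[4] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.

[5] D. Donoho, M. Gavish, and I. Johnstone. Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.*, 46, 2018.

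[6] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[7] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50, 1985. See also [9, Sec. 3.3].

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 53, 2011.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[10] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*, 1, 1967.

[11] Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

[12] Y. Nakatsukasa and Z. Tang. Finding accurate eigenvalues and eigenvectors of positive semi-definite matrices given a subspace. arXiv:2605.05043, 2026.

[13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

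[14] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

[15] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. NIPS, 2017. arXiv:1706.05736.

[16] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

[17] S. Wang, L. Luo, and Z. Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. *J. Mach. Learn. Res.*, 17, 2016.

[18] R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. *Algorithmica*, 72, 2015.
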